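# How Much Independence Does a Membership Inference Bound Need?

Claude

*Autonomous unpublished manuscript*

## Abstract

Thudi, Shumailov, Boenisch and Papernot bound the positive accuracy (precision) of every membership inference attack on an $\varepsilon$-differentially private model. They assume that the points of a known pool enter the training set independently, with probabilities $p_j$. We determine how far this assumption can be weakened to $k$-wise independence.

For $p_j\le 1/2$ and expected training set size $n$, there is a sharp threshold at
$$k^*=\sum_j p_j(3-2p_j),$$
with a window of width $O(\sqrt n)$. At low sampling rates, $k^*$ is about three times the size of the training set. Above the threshold, the bound holds for every sampler, up to a vanishing additive term. Below it, we give an explicit sampler and a one-bit training algorithm for which an attack with recall near $1/2$ is as precise as if $\varepsilon$ had been doubled. Privacy amplification by subsampling has the same threshold.

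For equal rates, we also show that precision and recall can both tend to $1$ once $k$ is slightly below $n$. At rate $1/2$, on a pool of size $N$, this second transition occurs at $k=N/2-\Theta(\sqrt N)$.

## 1 Introduction

A membership inference (MI) attack tries to decide whether a given point was used to train a model [1]. Differential privacy (DP) [2] limits such attacks, and Thudi et al. [3] observed that the way the training set is assembled limits them further. If a point is sampled with probability $p$ and training is $\varepsilon$-DP, an attack that declares it a member is right with probability at most
$$\beta(\varepsilon)=\Big(1+e^{-\varepsilon}\,\frac{1-p}{p}\Big)^{-1}.$$
This suggests a defence: subsample a large pool, and then train with a looser $\varepsilon$.

Randomized response attains $\beta(\varepsilon)$, so the formula cannot be improved. The hypothesis leaves more room. The counting lemma in [3] needs mutual independence across the whole pool, although the conclusion concerns one point and the training algorithm sees only a small part of the pool. The standard weakening, familiar from hash-based sampling, asks only that any $k$ inclusion decisions be independent. We ask how large $k$ must be.

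Our contributions are as follows.

- We show that the bound survives when $k\ge k^*+\omega(\sqrt n)$ (Theorem 1).
- Our main result is a matching construction for every choice of rates. When $k\le k^*-\omega(\sqrt n)$, an attack with recall $1/2-o(1)$ can reach precision $\beta(2\varepsilon-o(1))$ (Theorem 2 and Corollary 1). In the example $p=0.01$, $\varepsilon=2$ of [3], the certified $6.9\%$ becomes $35.5\%$ on a large pool, even under $2.97n$-wise independence.
- We show that no nontrivial bound remains when $k$ is slightly below $n$, and we locate this transition at rate $1/2$ (Theorems 3 and 4).
- We transfer these results to privacy amplification by subsampling (Corollary 3).

## 2 Background

### 2.1 Differential Privacy

A training algorithm $H$ is $(\varepsilon,\delta)$-DP if
$$\mathbb P(H(D)\in S)\le e^\varepsilon\,\mathbb P(H(D')\in S)+\delta$$
for every set $S$ of models and all $D,D'$ that differ by adding or removing one point. When $\delta=0$ we say that $H$ is $\varepsilon$-DP. In that case, datasets at Hamming distance $d$ give probabilities within a factor $e^{d\varepsilon}$ of each other.

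### 2.2 Membership Inference

An attack consists of a target $x^*$ and the set $S$ of models on which it predicts membership.

**Definition 1 (attack performance).** The recall of the attack is $\mathrm{TPR}=\mathbb P(H(D)\in S\mid x^*\in D)$. Its false positive rate is $\mathrm{FPR}=\mathbb P(H(D)\in S\mid x^*\notin D)$. If $\mathbb P(x^*\in D)=p$, its positive accuracy, or precision, is
$$\mathbb P(x^*\in D\mid H(D)\in S)=\Big(1+\frac{1-p}{p}\cdot\frac{\mathrm{FPR}}{\mathrm{TPR}}\Big)^{-1}.$$

An inequality $\mathrm{TPR}\le e^\varepsilon\mathrm{FPR}+\delta$ therefore bounds the precision of all attacks with recall at least $r>\delta$ by
$$\Big(1+e^{-\varepsilon}\,\frac{1-p}{p}\Big(1-\frac\delta r\Big)\Big)^{-1}.\tag{1}$$
For independent sampling, these are Theorems 1 and 2 of [3]. (The quantity written $\mathbb P(S\mid x^*)$ there is, in the proof, the joint probability $p\cdot\mathrm{TPR}$.)

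### 2.3 Previous Bounds

The MI bounds in [3, 4, 5] make the target's membership independent of the rest of the training set. Dependence is known to weaken the protection given by DP [6, 7], and cluster sampling can cancel amplification [8]. Ghosh and Kleinberg [9] bound inference under weak correlations and give examples based on parity constraints. For fair bits, one parity constraint costs only one order of independence. For biased bits, conditioning on parity does not even preserve the marginals.

Benjamini, Gurel-Gurevich and Peled [10] study how far $k$-wise independence can move the expectation of a Boolean function. They bound the probability that all bits equal one, and Peled, Yadin and Yehudayoff [11] show that this bound is nearly tight. Our Lemma 1 is that bound applied after conditioning, and Theorem 1 is a short deduction from it. Its optimality requires a different argument, since an attack with constant recall needs a constant fraction of the probability mass to move at once. We know of no earlier determination of the threshold $k^*$, either for privacy or for total variation distance.

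Section 5 uses small sample spaces [12] and the spectral method of Friedman [13] and of Navon and Samorodnitsky [14]. The closest result to the examples there is due to Ivanisvili, Klurman and Vershynin [15]. They show that functions of low sensitivity on $\{0,1\}^N$ can be far from all polynomials of degree $0.499N$.

## 3 Bounds on Positive Accuracy under Limited Independence

### 3.1 The Setting

The pool is $\{x_1,\dots,x_N\}$. We identify a training set $D$ with its indicator vector $\xi\in\{0,1\}^N$, and write $\xi_*$ for the target's coordinate. Fix rates $p_j\in(0,1/2]$ and put
$$q_j=1-p_j,\qquad n=\sum_j p_j,\qquad k^*=\sum_jp_j(3-2p_j).$$
We assume $n\ge1$, so $N\ge 2$. A rate above $1/2$ can be handled by complementing its coordinate, which replaces $p_j$ by $q_j$ in these sums. We write $Q$ for independent sampling at these rates, on the pool or on a part of it.

**Definition 2 (limited independence).** For an integer $k\ge 1$, a sampler $\mu$ on $\{0,1\}^N$ is $k$-wise independent if every set of at most $k$ coordinates has the same law as under $Q$. Equivalently, $\mathbb E_\mu g=\mathbb E_Q g$ for all polynomials $g$ of degree at most $k$.

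Let $\mu_b$ be the law of the other coordinates given $\xi_*=b$. If $\mu$ is $k$-wise independent, then $\mu_0$ and $\mu_1$ are $(k-1)$-wise independent.

The next lemma takes the place of the counting lemma in [3].

**Lemma 1 (after [10]).** *Let $\nu$ be $k$-wise independent on a set $J$ of coordinates, and let $D\subseteq J$. Let $B_D$ be the size of a sample drawn by $Q$ from $J\setminus D$. Then*
$$\nu(D)\,\mathbb P\big(|D|+2B_D\le k\big)\le Q(D).$$

*Proof.* We may assume $|D|\le k$. Put $s=\lfloor (k-|D|)/2\rfloor$. With $T$ ranging over the subsets of $J\setminus D$ of size at most $s$, define
$$g(\xi)=\sum_T\prod_{j\in T}\frac{p_j-\xi_j}{q_j},\qquad W=\sum_T\prod_{j\in T}\frac{p_j}{q_j}=\frac{\mathbb P(B_D\le s)}{\prod_{j\in J\setminus D}q_j}.$$
Then $g(D)=W$. The terms of $g$ are orthogonal under $Q$, so also $\mathbb E_Qg^2=W$.

The polynomial $g^2\prod_{j\in D}\xi_j$ is nonnegative on the cube and has degree at most $k$. Its expectation under $\nu$ is at least $\nu(D)W^2$, and it equals its expectation under $Q$, which is $W\prod_{j\in D}p_j$. Rearranging gives the claim. ∎

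### 3.2 Our Bound

**Theorem 1 (the bound holds above $k^*$).** *Let $0<t\le6\sqrt n$, $\tau=2e^{-t^2/72}$ and $k\ge k^*+t\sqrt n+1$. Every $k$-wise independent sampler is within total variation distance $\tau$ of $Q$. Under such a sampler, every attack on an $(\varepsilon,\delta)$-DP algorithm satisfies*
$$\mathrm{TPR}\le e^\varepsilon\,\mathrm{FPR}+\delta+(1+e^\varepsilon)\tau.$$
*Hence (1) holds with $\delta+(1+e^\varepsilon)\tau$ in place of $\delta$.*

The idea is that $|D|+2B_D$ concentrates around $\sum_j(p_j+2q_jp_j)=k^*$. Lemma 1 then prevents a typical dataset from being noticeably overweighted.

*Proof.* Put $u=t\sqrt n/3\le 2n$ and $i=\lceil u/2\rceil$. Then $k-1\ge k^*+3u$ and $i\le k-1$.

We first recall a tail bound in the style of [16]. Let $X$ be a sum of $i$-wise independent variables $y_j\in[0,1]$, with mean $\bar X\le n$. Sum the products $y_{j_1}\cdots y_{j_i}$ over ordered tuples of distinct indices. This sum has expectation at most $\bar X^i$. When $X\ge\bar X+u$, it is at least $(X-i+1)^i\ge(\bar X+u/2)^i$. Markov's inequality gives
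$$\mathbb P(X\ge\bar X+u)\le\Big(1+\frac u{2n}\Big)^{-u/2}\le e^{-u^2/(8n)}=\frac\tau2.\tag{2}$$

Let $\nu$ be one of $\mu,\mu_0,\mu_1$, and let $J$ be its set of coordinates. In each case $\nu$ is $(k-1)$-wise independent. For a fixed $D$,
$$|D|+2\,\mathbb EB_D=\sum_{j\in J}(1-2p_j)\xi_j+2\sum_{j\in J}p_j.$$
The right side has mean at most $k^*$ under $\nu$. By (2), it is at most $k^*+u$ outside an event of $\nu$-probability at most $\tau/2$.

For $D$ outside that event, $|D|+2B_D>k-1$ forces $B_D\ge\mathbb EB_D+u$. This also has probability at most $\tau/2$, by (2). Lemma 1 therefore gives $\nu(D)-Q(D)\le\nu(D)\tau/2$ for these $D$. Summing, $\sum_D(\nu(D)-Q(D))_+\le\tau$.

Applied to $\mu_1$ and $\mu_0$, this shows that TPR and FPR are each within $\tau$ of their values under $Q$. Under $Q$, averaging the DP inequality over the other coordinates gives $\mathrm{TPR}\le e^\varepsilon\mathrm{FPR}+\delta$. The theorem follows. ∎

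## 4 Limitations of $k$-wise Independence

Lemma 1 treats each dataset separately, so one might expect $k^*$ to be wasteful. We now show that it is exact.

### 4.1 The Parity of the Training Set Can Be Fixed

**Theorem 2 (an almost always even sampler).** *Let $t>0$ and $1\le k\le k^*-t\sqrt n$. There is a $k$-wise independent sampler such that, for every target and each $b\in\{0,1\}$,*
$$\mathbb P\big(|D|\text{ is odd}\;\big|\;\xi_*=b\big)\le 19/t.$$

The sampler has the form
$$\mu(\xi)=Q(\xi)\big(1+(-1)^{|\xi|}a(\xi)\big).\tag{3}$$
We need three properties:

- $|a|\le1$ everywhere;
- $Q(\xi)a(\xi)$ is a polynomial of degree less than $N-k$;
- $a$ is close to $1$ on typical datasets.

We obtain $a$ from the Taylor coefficients of a product of Möbius maps. Their modulus on the unit circle gives the first property, their value at $0$ gives the second, and their derivative at $1$ gives the third. Such coefficients are classical objects: for equal rates, they are the coefficients of powers of a Blaschke factor [17].

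*Proof.* **Construction.** Let
$$c_j(z)=\frac{p_j+q_jz}{q_j+p_jz},\qquad G_\xi(z)=\prod_{j:\ \xi_j=0}c_j(z),$$
with $c_j\equiv1$ when $p_j=1/2$. Each $c_j$ is analytic on a neighbourhood of the closed unit disc and has modulus $1$ on the unit circle. Put
$$\ell=\lfloor N-k^*\rfloor,\qquad M=N-k-\ell\ \ge\ k^*-k\ \ge\ t\sqrt n.$$
Write $[z^s]$ for the $s$-th Taylor coefficient, which is zero for $s<0$. Define the real number
$$a(\xi)=\sum_{|i|<M}\Big(1-\frac{|i|}M\Big)[z^{\ell+i}]\,G_\xi(z).$$

**Nonnegativity.** The Fejér kernel is
$$K(\phi)=\sum_{|s|<M}\Big(1-\frac{|s|}M\Big)e^{\mathrm is\phi}=\frac{\sin^2(M\phi/2)}{M\sin^2(\phi/2)}.$$
It has mean $1$ on $[-\pi,\pi]$, where $0\le K(\phi)\le\pi^2/(M\phi^2)$. Write $c_j(e^{\mathrm i\phi})=e^{\mathrm i\theta_j(\phi)}$, with $\theta_j$ continuous and $\theta_j(0)=0$. By Cauchy's formula,
$$a(\xi)=\frac1{2\pi}\int_{-\pi}^{\pi}K(\phi)\cos\psi_\xi(\phi)\,d\phi,\qquad \psi_\xi(\phi)=\sum_j(1-\xi_j)\theta_j(\phi)-\ell\phi.\tag{4}$$
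Thus $|a|\le1$, and (3) is nonnegative.

**Independence.** Since $c_j(0)=p_j/q_j$, the function $h_j(z)=(q_j/p_j)c_j(z)-1$ vanishes at $0$. Checking each coordinate gives
$$Q(\xi)\,G_\xi(z)=\prod_jp_j\big(1+(1-\xi_j)h_j(z)\big).$$
Every factor $1-\xi_j$ is accompanied by at least one power of $z$. The coefficient of $z^s$ is therefore a polynomial in $\xi$ of degree at most $s$. It follows that $Q(\xi)a(\xi)$ has degree at most $\ell+M-1=N-k-1$.

If $g$ has degree at most $k$, then $Qag$ has degree less than $N$. Each of its monomials omits a variable, so
$$\sum_\xi(-1)^{|\xi|}Q(\xi)a(\xi)g(\xi)=0.$$
Taking $g=1$ shows that $\mu$ is a probability distribution. Taking general $g$ shows that it is $k$-wise independent.

**Parity.** Put $\kappa_j=1-2p_j$. For $|\phi|\le1$, logarithmic differentiation gives
$$\theta_j'(\phi)=\frac{q_j^2-p_j^2}{|q_j+p_je^{\mathrm i\phi}|^2}=\frac{\kappa_j}{1-4p_jq_j\sin^2(\phi/2)}.$$
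In this range $4p_jq_j\sin^2(\phi/2)\le p_jq_j\phi^2\le1/4$. Hence $\kappa_j\le\theta_j'\le\kappa_j+\frac43p_j\phi^2\le1$, and
$$|\theta_j(\phi)|\le|\phi|,\qquad|\theta_j(\phi)-\kappa_j\phi|\le p_j|\phi|^3/2.$$

The threshold enters through the identity
$$\sum_jq_j\kappa_j=\sum_j(1-p_j)(1-2p_j)=N-k^*.$$
This sum is within $1$ of $\ell$. For $|\phi|\le n^{-1/2}$ we therefore have
$$|\mathbb E_Q\psi_\xi(\phi)|\le|\phi|+n|\phi|^3/2\le\tfrac32|\phi|.$$
Conditioning on $\xi_*=b$ moves the mean by at most $|\phi|$. The conditional variance is at most $\sum_jp_jq_j\theta_j^2\le n\phi^2$. The conditional second moment is thus at most $(n+25/4)\phi^2\le8n\phi^2$, and
$$\mathbb E_Q\big[1-\cos\psi_\xi(\phi)\mid\xi_*=b\big]\le4n\phi^2\qquad\text{for }|\phi|\le n^{-1/2}.$$
For all other $\phi$ we use the bound $2$. By (4),
$$\mathbb E_Q[1-a\mid\xi_*=b]\le\frac{\pi}{2M}\left(\int_{|\phi|\le n^{-1/2}}4n\,d\phi+\int_{|\phi|>n^{-1/2}}\frac{2\,d\phi}{\phi^2}\right)=\frac{6\pi\sqrt n}{M}\le\frac{19}t.$$
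Finally, $\xi_*$ has the same law under $\mu$ and $Q$. So (3) gives
$$\mathbb P_\mu(|D|\text{ odd}\mid\xi_*=b)=\mathbb E_Q\big[(1-a)\mathbf 1_{|D|\text{ odd}}\mid\xi_*=b\big],$$
which is at most $19/t$ because $1-a\ge0$. ∎

**Remark on efficiency.** To run the sampler, draw $\xi$ from $Q$ and accept it with probability $(1+(-1)^{|\xi|}a(\xi))/2$. This takes two trials on average, each using polynomially many arithmetic operations. For equal rates, the sampler treats all points symmetrically.

### 4.2 Positive Accuracy Exceeds the Bound

We turn samplers into attacks using two standard mechanisms.

**Lemma 2.** *Let $d(D)\ge0$ change by at most $1$ between adjacent datasets. An algorithm that outputs $1$ with probability $f(D)$, and $0$ otherwise, is $\varepsilon$-DP for each of the choices*
$$f=\tfrac12e^{-\varepsilon d}\qquad\text{and}\qquad f=\big(1+e^{\varepsilon(d-s)}\big)^{-1},\quad s\in\mathbb R.$$

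*Proof.* For the first choice, adjacent values $f,f'$ have ratio at most $e^\varepsilon$. Since $f\le1/2$, also $(1-f')/(1-f)\le2-e^{-\varepsilon}\le e^\varepsilon$. For the second choice, both $\log f$ and $\log(1-f)$ are $\varepsilon$-Lipschitz in $d$. ∎

**Corollary 1 (the privacy parameter doubles).** *Under the sampler of Theorem 2, for every target and every $\varepsilon>0$, there are an $\varepsilon$-DP algorithm and an attack with*
$$\mathrm{TPR}\ge\tfrac12\big(1-19/t\big),\qquad\mathrm{FPR}\le\tfrac12\big(e^{-2\varepsilon}+19/t\big).$$

*Proof.* Let $d(D)$ be the distance from $D$ to the nearest set of even size that contains $x^*$. Use the first algorithm of Lemma 2, with $S=\{1\}$. An even set has $d=0$ if it contains $x^*$, and $d=2$ otherwise. Theorem 2 bounds the contribution of the odd sets. ∎

**Corollary 2 (sharp threshold).** *Fix $\varepsilon>0$ and $0<r<1/2$. Let $\Lambda_k$ be the supremum of $\mathrm{TPR}/\mathrm{FPR}$ over $k$-wise independent samplers, $\varepsilon$-DP algorithms and attacks with recall at least $r$. Along any sequence of pools and rates with $n\to\infty$,*
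$$\frac{k-k^*}{\sqrt n}\to+\infty\ \Longrightarrow\ \Lambda_k\to e^\varepsilon,\qquad\quad\frac{k-k^*}{\sqrt n}\to-\infty\ \Longrightarrow\ \liminf\Lambda_k\ge e^{2\varepsilon}.$$

*Proof.* Randomized response on $\xi_*$ shows that $\Lambda_k\ge e^\varepsilon$. In the first case, Theorem 1 applies with $\tau\to0$ and gives $\Lambda_k\le e^\varepsilon/(1-(1+e^\varepsilon)\tau/r)$. The second case is Corollary 1 with $t\to\infty$. ∎

## 5 The Effect of Smaller $k$

In this section all rates equal $p$. Thus $n=pN$, and we write $q=1-p$.

### 5.1 Positive Accuracy Can Tend to One

**Theorem 3 (no bound below $n$).** *Let $t>0$ and $1\le k\le n-1-t\sqrt n$. Let $w$ be an integer with $1\le w\le n$ and $w\ln(2en/w)\le t^2/4$. For every target there is a $k$-wise independent sampler such that, for every $\varepsilon>0$, some attack on an $\varepsilon$-DP algorithm has*
$$\mathrm{TPR}\ge1-e^{-\varepsilon w/2},\qquad\mathrm{FPR}\le e^{-\varepsilon w/2}+2e^{-t^2/8}.$$

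The target's membership will select between two $k$-wise independent laws for the rest of the pool. They are far enough apart for a private algorithm to distinguish them.

*Proof.* Work on the other $N-1$ points, and let $V_s=\sum_{i\le s}\binom{N-1}i$. Being $k$-wise independent imposes $V_k$ linear equations on a nonnegative vector, one for each multilinear monomial of degree at most $k$. The system is feasible, since $Q$ solves it. As in [12], take a basic feasible solution $\nu$. Its support $\mathcal C$ has at most $V_k$ elements.

Draw $\xi_*$ with mean $p$. Draw the remaining coordinates from $\nu$ if $\xi_*=1$, and from $Q$ otherwise. Any $k$ of them have the product law given $\xi_*$, so this sampler is $k$-wise independent.

Let $d$ be the distance from $D\setminus\{x^*\}$ to $\mathcal C$. We bound $Q(d\le w)$. Let $Y\sim\mathrm{Bin}(N-1,p)$, whose mean lies between $k+t\sqrt n$ and $n$. The hypotheses give $t\le\sqrt n$ and $w\le t^2/4\le t\sqrt n/2$. By the Chernoff bound,
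$$\mathbb P(Y\le k)\le e^{-t^2/2},\qquad\mathbb P(Y<k+w)\le e^{-t^2/8}.$$
A set of size $m$ has mass $Q_m=p^mq^{N-1-m}$, which is nonincreasing in $m$. Hence $V_kQ_k\le\mathbb P(Y\le k)$. At most $V_kV_w$ sets have $d\le w$, and those of size at least $k+w$ each have mass at most $Q_k(p/q)^w$. Using $V_w\le(eN/w)^w$ and $Np/q\le2n$, we get
$$Q(d\le w)\le e^{-t^2/8}+e^{-t^2/2}(2en/w)^w\le2e^{-t^2/8}.\tag{5}$$

Use the second algorithm of Lemma 2, with $s=w/2$ and $S=\{1\}$. If $x^*\in D$, then $d=0$. If $x^*\notin D$, then $d>w$ except with the probability in (5). Both bounds follow. ∎

**Remark on small $\varepsilon$.** Fix $p$ and $\alpha>0$, and let $k\le(1-\alpha)n$. We may then take $w=\Omega(n)$. Precision and recall tend to $1$ whenever $\varepsilon n\to\infty$. The training algorithm does not even read the target.

### 5.2 A Second Threshold at Rate One Half

At $p=1/2$ we have $n=N/2$ and $k^*=N$. We show that a weaker bound holds throughout the range between them, and we find where it disappears.

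**Theorem 4 (the transition at $N/2$).** *Let $p=1/2$.*

*(a) Suppose $t\ge1$ and $k\ge N/2-t\sqrt N$, and put $L=\lceil32t^2\rceil$. Under every $k$-wise independent sampler, every attack on an $\varepsilon$-DP algorithm satisfies*
$$\mathrm{TPR}\le e^{(2L+4j+1)\varepsilon}\,\mathrm{FPR}+2^{-j}\qquad\text{for all integers }j\ge2.$$

*(b) There is an absolute constant $C$ with the following property. If $w\ge1$ is an integer and $1\le k\le N/2-Cw\sqrt N$, then there are a $k$-wise independent sampler, an $\varepsilon$-DP algorithm and an attack with*
$$\mathrm{TPR}\ge1-e^{-\varepsilon w/2},\qquad\mathrm{FPR}\le e^{-\varepsilon w/2}+1/N.$$

Fix $\varepsilon>0$ and a minimum recall in $(0,1)$. By (1) and this theorem, the worst-case precision stays bounded away from $1$ if and only if $k\ge N/2-O(\sqrt N)$.

For (a), we show that a few random flips make both $\mu_0$ and $\mu_1$ nearly uniform. The first step is the covering argument of [13, 14]. The second step avoids the factor polynomial in $N$ that this argument loses.

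*Proof of (a).* It suffices to couple $\mu_0$ and $\mu_1$ so that their samples are within distance $2L+4j$ with probability at least $1-2^{-j}$. The target adds one to the distance, and $\varepsilon$-DP then gives the claim. Any coupling works if $L>N/2$, so assume $L\le N/2$.

Let $P$ be the operator on $\{0,1\}^{N-1}$ that averages a function over single-bit flips. The character indexed by $T$ has eigenvalue $\lambda_T=1-2|T|/(N-1)$.

Let $g$ equal $\sqrt{N-L}$ on strings of weight $L-1$, equal $\sqrt L$ on strings of weight $L$, and vanish elsewhere. Counting neighbours gives the pointwise inequality
$$Pg\ge\lambda g,\qquad\text{where}\quad \frac{4t\sqrt N}{N-1}\le\lambda:=\frac{\sqrt{L(N-L)}}{N-1}\le1.$$

Take a sample from $\mu_b$, and add to it modulo $2$ an independent string drawn with probability proportional to $g$. Let $F$ be the density of the result relative to the uniform law. Convolution preserves the last inequality, so $PF\ge\lambda F$. As $F\ge0$, we get $\langle F,PF\rangle\ge\lambda\langle F,F\rangle$, that is,
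$$\sum_{T\ne\emptyset}(\lambda-\lambda_T)\hat F(T)^2\le1-\lambda.$$
Since $\mu_b$ is $(k-1)$-wise independent, only sets with $|T|\ge k$ contribute. They satisfy $\lambda_T\le2t\sqrt N/(N-1)\le\lambda/2$, and therefore $\lambda-\lambda_T\ge|\lambda_T|$. Thus
$$\sum_{T\ne\emptyset}|\lambda_T|\,\hat F(T)^2\le1.\tag{6}$$

Now perform $j$ rounds of the following step: flip a uniformly random bit, and with probability $1/2$ flip another, chosen independently. A round multiplies $\hat F(T)$ by $m(\lambda_T)$, where $m(x)=x(1+x)/2$. On $[-1,1/2]$ we have $|m(x)|\le3/8$ and $|m(x)|\le\frac34|x|$.

By (6), the resulting law has $\chi^2$-divergence at most $2(3/8)^{2j}$ from uniform. Its total variation distance from uniform is therefore at most $(3/8)^j/\sqrt2$.

The two resulting laws, for $b=0$ and $b=1$, can thus be coupled to agree except with probability $\sqrt2(3/8)^j\le2^{-j}$. Each was reached from $\mu_b$ by at most $L+2j$ flips. Gluing these couplings finishes the proof. ∎

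*Proof of (b).* We use dual BCH codes and Weil's bound [18, Theorem 5.38]: if $f\in\mathbb F_{2^m}[y]$ has odd degree, then
$$\Big|\sum_{y\in\mathbb F_{2^m}}(-1)^{\mathrm{Tr}f(y)}\Big|\le(\deg f-1)\,2^{m/2}.$$

Put $R=(w+1)\lceil\log_2N\rceil$. Split the $N-1$ non-target coordinates into blocks whose sizes are distinct powers of two. We define a linear map $\mathbb F_2^R\to\mathbb F_2^{N-1}$ block by block.

For a block of size $2^m$ with $m\ge1$, embed the message linearly as $(u_1,\dots,u_{\lceil R/m\rceil})$ with $u_i\in\mathbb F_{2^m}$. On that block, write the values $\mathrm{Tr}\sum_iu_iy^{2i-1}$ for $y\in\mathbb F_{2^m}$. On a block of size one, write $0$.

By Weil's bound, a nonzero message has weight at least $2^{m-1}-(R/m)2^{m/2}$ on a block of size $2^m\ge2$. Its total weight is therefore at least
$$\frac N2-1-R\sum_{m=1}^{\lfloor\log_2N\rfloor}\frac{2^{m/2}}m=\frac N2-O(w\sqrt N).$$
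For $C$ large enough, this exceeds $k$. The map is then injective, and the orthogonal complement $\mathcal C$ of its image has density $2^{-R}$. The uniform law on $\mathcal C$ is $k$-wise independent, because no nonzero word of weight at most $k$ is orthogonal to $\mathcal C$.

A ball of radius $w$ contains at most $N^w$ strings. A uniform string thus lies within distance $w$ of $\mathcal C$ with probability at most $N^w2^{-R}\le1/N$. Now use the sampler and attack from the proof of Theorem 3, with $\nu$ uniform on $\mathcal C$ and this estimate in place of (5). ∎

## 6 Importance to Privacy Amplification

Subsampling also protects presence in the pool itself. Compare $H(D)$ with $H(D\setminus\{x^*\})$, the output when the target's slot in the pool is empty. Under independent sampling at rate $p$, an $\varepsilon$-DP algorithm gives these two outputs probabilities within a factor $q+pe^\varepsilon$ of each other [19].

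**Corollary 3 (amplification has the same threshold).** *Fix a common rate $p\le1/2$ and $\varepsilon>0$, and let $N\to\infty$.*

1. *If $k\ge(3-2p)n+\omega(\sqrt n)$, the factor $q+pe^\varepsilon$ is valid for all $k$-wise independent samplers, up to an additive $o(1)$.*
2. *If $k\le(3-2p)n-\omega(\sqrt n)$, the ratio can tend to $(q+pe^{2\varepsilon})/(q+pe^\varepsilon)$, which is strictly larger.*
3. *If $k\le n-\omega(\sqrt{n\log n})$, the ratio can tend to $e^\varepsilon$, so there is no amplification.*

*In 2 and 3, the ratio is attained on an event whose probability is bounded away from zero.*

*Proof.* Part 1 follows from the total variation bound in Theorem 1.

For part 2, use the sampler and algorithm of Corollary 1. Removing $x^*$ from an even set that contains it changes $d$ from $0$ to $1$. The probabilities of output $1$ in the two cases therefore tend to $(p+qe^{-2\varepsilon})/2$ and $(pe^{-\varepsilon}+qe^{-2\varepsilon})/2$. Their ratio is as stated, and $q+pe^{2\varepsilon}>(q+pe^\varepsilon)^2$ by strict convexity.

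For part 3, use the sampler of Theorem 3 with $t,w\to\infty$. Run the first algorithm of Lemma 2 on the distance to $\{A\cup\{x^*\}:A\in\mathcal C\}$. By (5), the two probabilities tend to $p/2$ and $pe^{-\varepsilon}/2$. ∎

## 7 Discussion

### 7.1 Our Bounds Alongside Earlier Results

The table gives the worst-case precision as $N\to\infty$. The common rate $p$, the parameter $\varepsilon$ and the minimum recall $r\in(0,1/2)$ are fixed.

| Independence $k$ | Worst-case precision | Source |
|---|---|---|
| $N$ | $\beta(\varepsilon)$ | [3] |
| at least $(3-2p)n+\omega(\sqrt n)$ | $\beta(\varepsilon)+o(1)$ | Theorem 1 |
| at most $(3-2p)n-\omega(\sqrt n)$ | at least $\beta(2\varepsilon)-o(1)$ | Corollary 1 |
| at most $n-\omega(\sqrt{n\log n})$ | $1-o(1)$ | Theorem 3 |
| at least $N/2-O(\sqrt N)$, with $p=1/2$ | bounded away from $1$ | Theorem 4(a) |
| at most $N/2-\omega(\sqrt N)$, with $p=1/2$ | $1-o(1)$ | Theorem 4(b) |

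### 7.2 Scope and Open Questions

Our negative results concern what can be certified from $k$-wise independence and DP alone. They do not show that a particular generator leaks when used with DP-SGD. A cryptographic generator preserves the bound against efficient training algorithms and attacks, up to a negligible additive term.

Two questions remain open. For $p<1/2$, we have only placed the loss of every nontrivial bound between $(1-o(1))n$ and $(3-2p+o(1))n$. Also, Theorem 1 says nothing about attacks whose recall is below its additive term. That term is $e^{-\Omega(n)}$ once $k-k^*=\Omega(n)$, but excluding attacks of arbitrarily small recall may require more independence.

## 8 Conclusion

For attacks with any fixed recall below $1/2$, the precision bound of [3] needs $\sum_jp_j(3-2p_j)$-wise independent sampling, up to a window of order $\sqrt n$. At low rates, this is far less than mutual independence across the pool, but it is still three times the expected number of points used for training. With less independence the effective privacy parameter can double, and for equal rates the guarantee can vanish once $k$ falls somewhat below the training set size.
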